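# SHARP RELATIVE ERROR TOLERANCES FOR THE INEXACT GENERALIZED PROXIMAL POINT ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da Silva and Svaiter proved weak convergence of an inexact Bregman proximal method in reflexive Banach spaces, with summable absolute errors and a fixed relative tolerance $\sigma<1$. We keep their other hypotheses and allow variable tolerances $\sigma_k\in[0,1]$.

For convex minimization with $\varepsilon$-subgradients, we give an explicit condition on $\{\sigma_k\}$ and the proximal parameters $\{c_k\}$ which is necessary and sufficient for all runs to converge weakly to a solution. It is the same for every infinite dimensional space and every regularizing function covered by their theorem. For bounded $c_k$ and nondecreasing $\sigma_k$ it reads $\liminf k(1-\sigma_k)>0$, and in that case it remains exact for the larger enlargement used in the original method.

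For arbitrary maximal monotone operators, weighted means of the iterates converge weakly if $\sum(1-\sigma_k)=\infty$, and the iterates themselves do so if $\limsup\min\{\sigma_{k-1},\sigma_k\}<1$. The last condition is also necessary in $\ell_p$, $1<p<\infty$, $p\ne2$, with regularization $\frac1p\|x\|_p^p$ and bounded $c_k$.

**Key words.** Proximal point method, Banach spaces, Bregman distance, relative error, enlargement of a maximal monotone operator.

**AMS subject classifications.** 90C25, 47H05, 47J25.

## 1 Introduction

Given a real reflexive Banach space $B$ and a maximal monotone operator $T:B\rightrightarrows B^*$, we are interested in the inclusion

$$\text{find}\quad x\in B\quad\text{such that}\quad 0\in T(x).\tag{1.1}$$

The proximal point method for (1.1) in Hilbert spaces [15] was carried over to Banach spaces in [5], with the squared distance replaced by the Bregman distance $D_f$ of a regularizing function $f$. Its subproblems can seldom be solved exactly, so one needs to know how large an error may be accepted.

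Solodov and Svaiter showed that a fixed *relative* error is acceptable if each approximate proximal step is followed by an extragradient step [17, 18]. Banach space versions are due to Iusem and Gárciga Otero [10] and to da Silva and Svaiter [7]. An iteration of the method in [7] is

$$\begin{gathered}v^k\in T^{\varepsilon_k}(x^k),\qquad \nabla f(p^{k+1})=\nabla f(p^k)-c_kv^k,\\ D_f(x^k,p^{k+1})+c_k\varepsilon_k\le\sigma D_f(x^k,p^k)+\alpha_k,\end{gathered}\tag{1.2}$$

where $T^\varepsilon$ is the enlargement introduced in [4], $\sigma<1$, and $\sum\alpha_k<\infty$. By [7, Theorem 4.5], $\{p^k\}$ converges weakly to a solution if solutions exist, $\inf c_k>0$, and $f$ satisfies assumptions **A1**–**A5** below.

The later theorems known to us on convergence of the iterates under such a criterion also keep the tolerance away from $1$; see for instance [1, 11, 19]. Tolerances equal to $1$ appear in ergodic estimates [13] and in bounds on function values for accelerated methods [2]. More is known for one special kind of error. In a Hilbert space, the exact proximal step relaxed by a factor $\lambda_k\in[1,2]$ satisfies (1.2) with tolerance $\sigma_k=(\lambda_k-1)^2$. For a fixed resolvent, this iteration converges weakly if $\sum(1-\sigma_k)=\infty$ [14]. We shall see that, in infinite dimension, this condition is too weak for general errors.

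Our purpose is to find how close to $1$ variable tolerances $\sigma_k\in[0,1]$ may be in (1.2). We keep all the other hypotheses of [7, Theorem 4.5] and write $\delta_k=1-\sigma_k$.

1. Let $T=\partial\varphi$ and $v^k\in\partial_{\varepsilon_k}\varphi(x^k)$. Then $\{p^k\}$ converges weakly to a solution if
$$\liminf_{k\to\infty}\Gamma_k>0,\qquad \Gamma_k:=\delta_k+\sum_{j=0}^{k-1}\min\Big\{\delta_j,\ \frac{c_j}{c_j+\dots+c_{k-1}}\Big\}.\tag{1.3}$$
The same holds for angle-bounded operators when $\varepsilon_k=0$ (Theorem 4.3). For convex minimization, (1.3) is also necessary, for every infinite dimensional $B$ and every $f$ satisfying **A1**–**A5** (Theorem 5.1).

2. Let $T=\partial\varphi$ and allow the full enlargement $T^\varepsilon$. Then it suffices that $\delta_k\ge\theta c_k/(c_0+\dots+c_k)$ for some $\theta>0$ (Theorem 4.4). In infinite dimension, for bounded $c_k$ and nondecreasing $\sigma_k$, the exact condition is $\liminf k\delta_k>0$ (Corollary 5.2).

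3. Let $T$ be arbitrary. Weighted means of the iterates converge weakly to a solution if $\sum\delta_k=\infty$, and the iterates do so if $\liminf(\delta_{k-1}+\delta_k)>0$ (Theorem 4.2). These two facts are elementary. We prove that the second condition is necessary for $B=\ell_p$, $1<p<\infty$, $p\neq2$, $f=\frac1p\|\cdot\|_p^p$ and bounded $c_k$ (Theorem 6.3). Thus some restriction on $T$ is unavoidable in items 1 and 2.

Here "necessary" means that, when the condition fails, some solvable problem of the class has a run, with summable $\{\alpha_k\}$, that does not converge weakly. For arbitrary operators we do not determine the exact condition outside the setting of Theorem 6.3.

Some of the tools have a history. Using an earlier iterate as a comparison point, as in Theorem 4.3, is an idea from the last-iterate analysis of subgradient methods [16]. So is the moving comparison point in Theorem 4.4 [20]. The example in Section 5 keeps entering new directions, in the spirit of [8, 9].

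## 2 Theoretical preliminaries

For $\varepsilon\ge0$, the enlargement of a maximal monotone operator $T$ is

$$T^\varepsilon(x)=\{v\in B^*\mid\langle w-v,y-x\rangle\ge-\varepsilon\ \text{ for all } y\in B,\ w\in T(y)\}.\tag{2.1}$$

Maximality gives $T^0=T$. If $\varphi$ is closed, proper and convex, then $v\in\partial_\varepsilon\varphi(x)$ means that $\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle-\varepsilon$ for all $y$. One has $\partial_\varepsilon\varphi\subseteq(\partial\varphi)^\varepsilon$, and the inclusion can be strict [4].

Following [3], $T$ is *angle-bounded* if there is $\kappa>0$ such that

$$\langle v_1-v_3,x_3-x_2\rangle\le\kappa\langle v_1-v_2,x_1-x_2\rangle\quad\text{whenever } v_i\in T(x_i),\ i=1,2,3.\tag{2.2}$$

Subdifferentials satisfy (2.2) with $\kappa=1$. The class is closed under sums and contains many nonsymmetric linear operators.

Let $f:B\to\mathbb R$ be convex and Gateaux differentiable, and put

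$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

We work under the hypotheses of [7, Theorem 4.5].

**A1** For every $y\in B$, the sublevel sets of $D_f(y,\cdot)$ are bounded.

**A2** $\nabla f(B)=B^*$.

**A3** $\nabla f$ is uniformly continuous on each bounded set.

**A4** If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.

**A5** If $x^k\rightharpoonup x$, then $\nabla f(x^k)\rightharpoonup\nabla f(x)$.

Assumption **A4** is equivalent to uniform total convexity [6, Lemma 2.1.2] and implies strict convexity. Hence $\nabla f$ is a strictly monotone bijection. We denote its inverse by $P$. The conjugate $f^*$ is finite, hence continuous, and

$$D_f(x,Pu)=f(x)+f^*(u)-\langle u,x\rangle.\tag{2.3}$$

The function $\frac1p\|\cdot\|_p^p$ on $\ell_p$, $1<p<\infty$, satisfies **A1**–**A5** [7].

The first lemma replaces the subgradient inequality for elements of $(\partial\varphi)^\varepsilon$.

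**Lemma 2.1** *Let $\varphi$ be closed, proper and convex, $v\in(\partial\varphi)^\varepsilon(x)$, $y\in\operatorname{dom}\varphi$, $0<t<1$, and $y^+=(1-t)y+tx$. Then*

$$(1-t)\big(\varphi(y^+)-\varphi(y)\big)\le t\big(\langle v,x-y^+\rangle+\varepsilon\big).$$

**Proof.** We have $(1-t)(y^+-y)=t(x-y^+)$. So, replacing $\varphi$ by $\varphi-\langle v,\cdot\rangle$, we may assume $v=0$. The envelopes

$$\varphi_n(\xi)=\min_{\zeta\in B}\Big\{\varphi(\zeta)+\frac n2\|\xi-\zeta\|^2\Big\}$$

are continuous and convex, and increase pointwise to $\varphi$. Take $w\in\partial\varphi_n(y^+)$, and let $\zeta$ attain the minimum for $\xi=y^+$. Then $w\in\partial\varphi(\zeta)$, and $w$ is a subgradient of $\frac n2\|\cdot\|^2$ at $y^+-\zeta$. In particular $\langle w,y^+-\zeta\rangle\ge0$. Therefore

$$(1-t)\big(\varphi_n(y^+)-\varphi_n(y)\big)\le t\langle w,x-y^+\rangle\le t\langle w,x-\zeta\rangle\le t\varepsilon .$$

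Let $n\to\infty$. ∎

To construct operators we use a theorem of Martínez-Legaz and Svaiter [12]: if $B$ is reflexive, every minimal element among the convex functions $h$ on $B\times B^*$ with $h(x,v)\ge\langle v,x\rangle$ is the Fitzpatrick function

$$F_T(x,v)=\sup\{\langle w,x\rangle+\langle v,y\rangle-\langle w,y\rangle\mid y\in B,\ w\in T(y)\}$$

of some maximal monotone operator $T$.

**Lemma 2.2** *Suppose that $x^j\in B$, $v^j\in B^*$ and $b_j\ge0$ satisfy*

$$\langle v^i,x^j\rangle+\langle v^j,x^i\rangle\le b_i+b_j\quad\text{for all } i,j.\tag{2.4}$$

*Then $\varepsilon_j:=b_j-\langle v^j,x^j\rangle\ge0$, and there is a maximal monotone $T$ with $0\in T(0)$ and $v^j\in T^{\varepsilon_j}(x^j)$ for all $j$.*

**Proof.** The case $i=j$ gives $\varepsilon_j\ge0$. Add the triple $(0,0,0)$ to the family; (2.4) remains true. Let $h(x,v)$ be the infimum of $\sum\lambda_jb_j$ over all finite convex combinations $(x,v)=\sum\lambda_j(x^j,v^j)$. The function $h$ is convex. Multiplying (2.4) by $\lambda_i\lambda_j/2$ and summing shows that $h(x,v)\ge\langle v,x\rangle$.

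The pointwise infimum of a chain of convex functions above the duality product is again such a function. By Zorn's lemma and the quoted theorem, $F_T\le h$ for some maximal monotone $T$. The inequality $F_T(x^j,v^j)\le b_j$ says exactly that $v^j\in T^{\varepsilon_j}(x^j)$. The added triple gives $0\in T^0(0)=T(0)$. ∎

## 3 The inexact proximal point method with variable tolerance

In the rest of the paper $f$ satisfies **A1**–**A5**, and the parameters satisfy

$$c_k\ge\underline c>0,\qquad 0\le\sigma_k\le1,\qquad \delta_k=1-\sigma_k .$$

**Algorithm 1** *Take $p^0\in B$ and numbers $\alpha_k\ge0$ with $\sum\alpha_k<\infty$. For $k=0,1,\dots$*

**a** *Find $x^k$, $\varepsilon_k\ge0$ and $v^k\in T^{\varepsilon_k}(x^k)$ such that*
$$R_k:=D_f\big(x^k,P(\nabla f(p^k)-c_kv^k)\big)+c_k\varepsilon_k\le\sigma_kD_f(x^k,p^k)+\alpha_k.\tag{3.1}$$

**b** *Put $p^{k+1}=P(\nabla f(p^k)-c_kv^k)$.*

For $\sigma_k\equiv\sigma<1$ this is the algorithm of [7]. A *run* is any choice of sequences, including $\{\alpha_k\}$, that obeys these rules. We write

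$$u^k=\nabla f(p^k),\qquad D_k=D_f(x^k,p^k),\qquad H_k(y)=c_k\big(\langle v^k,x^k-y\rangle+\varepsilon_k\big).$$

The following is the computation of [7, Lemma 3.3], with an arbitrary comparison point.

**Lemma 3.1** *For all $k$ and all $y\in B$,*

$$R_k-D_k=f^*(u^{k+1})-f^*(u^k)+c_k\big(\langle v^k,x^k\rangle+\varepsilon_k\big),\tag{3.2}$$

$$D_f(y,p^{k+1})+H_k(y)+\delta_kD_k\le D_f(y,p^k)+\alpha_k.\tag{3.3}$$

*Identity (3.2) does not depend on the inequality in (3.1).*

**Proof.** Identity (3.2) follows from (2.3) and $u^k-u^{k+1}=c_kv^k$. The same two facts turn it into

$$H_k(y)=D_f(y,p^k)-D_f(y,p^{k+1})+R_k-D_k.$$

By (3.1), $R_k-D_k\le\alpha_k-\delta_kD_k$. ∎

## 4 Convergence analysis

Throughout this section $T^{-1}(0)\ne\emptyset$, and we consider a run of Algorithm 1. We first collect the facts that hold for all tolerances. The arguments are those of [7].

**Proposition 4.1** *Let $z\in T^{-1}(0)$. Then*

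(i) *$\{D_f(z,p^k)\}$ converges and $\{p^k\}$ is bounded;*

(ii) *$H_k(z)\ge0$, $\sum H_k(z)<\infty$ and $\sum\delta_kD_k<\infty$;*

(iii) *at most one weak cluster point of $\{p^k\}$ solves (1.1).*

**Proof.** By (2.1), $H_k(z)\ge0$. Items (i) and (ii) follow from (3.3), the summability of $\{\alpha_k\}$, and **A1**.

Let $z,z'$ be weak cluster points that solve (1.1). By (i) and (2.3), $\langle u^k,z-z'\rangle$ converges. Computing its limit along the two subsequences by **A5** gives $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle=0$. Hence $z=z'$. ∎

Consequently, to prove weak convergence to a solution it is enough to show that every weak cluster point solves (1.1). The difficulty is that (ii) no longer forces $D_k\to0$.

**Theorem 4.2** *Let $T$ be any maximal monotone operator with a zero.*

(i) *If $\liminf(\delta_{k-1}+\delta_k)>0$, then $\{p^k\}$ converges weakly to a solution of (1.1).*

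(ii) *If $\sum\delta_k=\infty$, then $\big(\sum_{j\le k}\delta_jp^j\big)/\sum_{j\le k}\delta_j$ converges weakly to a solution of (1.1).*

**Proof.** Let $J$ be an infinite set of indices along which $D_k\to0$. By (3.1), $D_f(x^k,p^{k+1})\to0$ and $\varepsilon_k\to0$ along $J$. By **A4**, $x^k-p^k\to0$ and $x^k-p^{k+1}\to0$ along $J$, and then **A3** gives $v^k\to0$ along $J$. Passing to the limit in (2.1), we see that all weak cluster points of $\{p^k\}_{k\in J}$ and of $\{p^{k+1}\}_{k\in J}$ solve (1.1).

For (i), take $J=\{k\mid\delta_k\ge\theta\}$, with $\theta>0$ so small that $J$ contains $k-1$ or $k$ for every large $k$. Then $D_k\to0$ along $J$ by Proposition 4.1(ii), so every weak cluster point of $\{p^k\}$ is a solution.

For (ii), choose positive $\eta_k\to0$ with $\sum\delta_kD_k/\eta_k<\infty$, and take $J=\{k\mid D_k\le\eta_k\}$. Then $\sum_{k\notin J}\delta_k<\infty$, so $J$ is infinite. By Proposition 4.1(iii), $\{p^k\}_{k\in J}$ converges weakly to a solution. Since $\{p^k\}$ is bounded, the means have the same weak limit. ∎

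The condition in (ii) cannot be weakened if $B\neq\{0\}$. If $\sum\delta_k<\infty$, let $T$ be the normal cone operator of $\{0\}$. Then $p^k\equiv p^0\ne0$, $x^k=0$, $v^k=0$, $\varepsilon_k=0$ is a run with $\alpha_k=\delta_kD_f(0,p^0)$.

The next two theorems give convergence of the iterates themselves with $\sigma_k\to1$.

**Theorem 4.3** *Suppose that one of the following holds:*

(a) *$T=\partial\varphi$ with $\varphi$ closed, proper and convex, and $v^k\in\partial_{\varepsilon_k}\varphi(x^k)$ for all $k$;*

(b) *$T$ is angle-bounded and $\varepsilon_k=0$ for all $k$.*

*If (1.3) holds, then $\{p^k\}$ converges weakly to a solution of (1.1).*

**Proof.** Fix $z\in T^{-1}(0)$. In case (a) let $G=\varphi-\varphi(z)$ and $\kappa=1$. In case (b) let

$$G(y)=\sup\{\langle v,y-x\rangle\mid x\in B,\ v\in T(x)\}.$$

In both cases $G$ is closed, convex and nonnegative, and it vanishes exactly on $T^{-1}(0)$. Moreover,

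$$H_k(y)\ge-c_kG(y)\quad(y\in B),\qquad c_kG(x^k)\le\kappa H_k(z).\tag{4.1}$$

In case (a) both inequalities follow from the $\varepsilon$-subgradient inequality. In case (b) the first follows from the definition of $G$. The second follows from (2.2) with $(x_1,v_1)=(z,0)$ and $(x_2,v_2)=(x^k,v^k)$.

By (4.1) and Proposition 4.1(ii), the numbers $e_j=\delta_jD_j+c_jG(x^j)$ are summable. Put $\tau_{j,k}=c_j+\dots+c_{k-1}$ for $j<k$, and $\tau_{k,k}=c_k$. For $j\le k$ define

$$\gamma_{j,k}=\min\{\delta_j,\ c_j/\tau_{j,k}\},\qquad \mu_{j,k}=D_j+\tau_{j,k}G(x^j).$$

Then $\Gamma_k=\sum_{j=0}^k\gamma_{j,k}$ and $\gamma_{j,k}\mu_{j,k}\le e_j$. Sum (3.3) over the steps $j,\dots,k-1$ with $y=x^j$, and use the first inequality in (4.1). This gives the first of the bounds

$$D_f(x^j,p^k)\le\mu_{j,k}+\sum_{i\ge j}\alpha_i,\qquad G(x^j)\le\mu_{j,k}/\underline c\qquad(j\le k).\tag{4.2}$$

The second holds because $\tau_{j,k}\ge\underline c$.

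Let $0<\theta<\liminf\Gamma_k$ and fix $m$. For each fixed $j$ we have $\gamma_{j,k}\to0$ as $k\to\infty$. Thus $\sum_{j=m}^k\gamma_{j,k}\ge\theta$ for large $k$, and so

$$\min_{m\le j\le k}\mu_{j,k}\le\frac1\theta\sum_{j\ge m}e_j .$$

As $m$ is arbitrary, (4.2) yields

$$\lim_{k\to\infty}\ \min_{j\le k}\big[D_f(x^j,p^k)+G(x^j)\big]=0 .$$

Let $j(k)$ attain this minimum. Then $G(x^{j(k)})\to0$, and $x^{j(k)}-p^k\to0$ by **A4**. Since $G$ is weakly lower semicontinuous, it vanishes at every weak cluster point of $\{p^k\}$. ∎

With the full enlargement $(\partial\varphi)^\varepsilon$ the inequalities (4.1) are not available. We use Lemma 2.1 along an averaged sequence instead.

**Theorem 4.4** *Let $T=\partial\varphi$ with $\varphi$ closed, proper and convex. Suppose that, for some $\theta>0$ and all large $k$,*

$$\delta_k\ge\frac{\theta c_k}{c_0+\dots+c_k}.\tag{4.3}$$

*Then, for every run of Algorithm 1, $\{p^k\}$ converges weakly to a minimizer of $\varphi$.*

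**Proof.** Fix a minimizer $z$ and normalize $\varphi(z)=0$. Fix $s\in(0,1)$ and let $\kappa=(1-s)/2$. Starting from $W_0=1$ and $Y^0=z$, define

$$r_k=\max\{W_k-\kappa c_k,0\},\qquad W_{k+1}=r_k+2\kappa c_k,\qquad a_k=\frac{c_k}{r_k+c_k},$$

$$Y^{k+1}=(1-a_k)Y^k+a_kx^k,\qquad y^k=(1-s)z+sY^k .$$

We have $W_k+\kappa c_k\le W_{k+1}\le W_k+2\kappa c_k$. Hence $W_k\to\infty$, and

$$a_k\le\frac{c_k}{W_{k+1}}\le\frac{c_k}{\kappa(c_0+\dots+c_k)},\qquad 1-a_k\le\frac{r_k}{W_k}\le\frac1{1+\kappa c_k/W_k}\le\sqrt{\frac{W_k}{W_{k+1}}}.\tag{4.4}$$

Write $y^{k+1}=(1-sa_k)\tilde y+sa_kx^k$, where

$$\tilde y=\frac{(1-a_k)y^k+(1-s)a_kz}{1-sa_k}.$$

By convexity, $(1-sa_k)\varphi(\tilde y)\le(1-a_k)\varphi(y^k)$. Apply Lemma 2.1 at $\tilde y$ with $t=sa_k$, and multiply by $r_k+c_k$. By induction every $\varphi(y^k)$ is finite, and

$$W_{k+1}\varphi(y^{k+1})\le r_k\varphi(y^k)+sH_k(y^{k+1}).\tag{4.5}$$

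Since $H_k$ is affine, $H_k(y^{k+1})=(1-s)H_k(z)+sH_k(Y^{k+1})$. By (3.3) and the convexity of $D_f(\cdot,p^k)$,

$$H_k(Y^{k+1})\le(1-a_k)D_f(Y^k,p^k)+a_kD_k-D_f(Y^{k+1},p^{k+1})+\alpha_k.\tag{4.6}$$

Let $E_k=W_k\varphi(y^k)+s^2D_f(Y^k,p^k)$. Combining (4.4)–(4.6), we get

$$E_{k+1}\le\sqrt{W_k/W_{k+1}}\;E_k+e_k,\qquad e_k:=H_k(z)+a_kD_k+\alpha_k .$$

The $e_k$ are summable, by (4.3), (4.4) and Proposition 4.1(ii). For $m<k$ we obtain $E_k\le\sqrt{W_m/W_k}\,E_m+\sum_{j\ge m}e_j$. Letting $k\to\infty$ and then $m\to\infty$ gives $E_k\to0$.

Thus $\varphi(y^k)\to0$, and $Y^k-p^k\to0$ by **A4**. If $\bar p$ is a weak cluster point of $\{p^k\}$, then $(1-s)z+s\bar p$ is a weak cluster point of $\{y^k\}$, so $\varphi((1-s)z+s\bar p)=0$. This holds for every $s\in(0,1)$. Lower semicontinuity gives $\varphi(\bar p)=0$. ∎

**Remark 4.5** (i) Assumption **A5** entered only through Proposition 4.1(iii). Without it, the hypotheses of Theorems 4.2(i), 4.3 and 4.4 still imply that $\{p^k\}$ is bounded and that all its weak cluster points are solutions.

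(ii) If $\inf\delta_k>0$, then $x^k-p^k\to0$, and we recover [7, Theorems 4.4 and 4.5] in full. If $\liminf\delta_k=0$, the auxiliary points $x^k$ need not converge, even for $T=0$. Indeed, take $v^k=0$, $\varepsilon_k=0$ and $\alpha_k=\delta_kD_k$. Let $x^k=y\ne p^0$ on a sparse infinite set of indices on which $\delta_k$ is summable, and $x^k=p^0$ elsewhere.

(iii) Condition (1.3) allows $\sigma_k=1$ outside a set of density zero. Take $c_k=1$, $\sigma_k=1/2$ at the indices $j_n=\lfloor n\log n\rfloor$, $n\geq2$, and $\sigma_k=1$ otherwise. If $j_N<k\le j_{N+1}$ and $2\le n\le N$, then $k-j_n\le(N+1-n)(2+\log(N+1))$. Summing the reciprocals gives $\liminf\Gamma_k\ge1$.

## 5 Necessity of the tolerance condition for convex minimization

**Theorem 5.1** *Let $B$ be infinite dimensional and suppose that $\liminf\Gamma_k=0$. Then there are a closed proper convex function $\varphi$, minimized at $0$, and a run for $T=\partial\varphi$ with $v^k\in\partial_{\varepsilon_k}\varphi(x^k)$ for all $k$, such that $\{p^k\}$ does not converge weakly.*

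**Proof.** We construct the iterates first and the function afterwards.

*Step 1: a level set.* Replacing $f$ by $D_f(\cdot,0)$ changes neither the assumptions nor the algorithm. So assume $f\ge0$, $f(0)=0$ and $\nabla f(0)=0$. Then $f^*(u)=D_f(0,Pu)$.

The set $\mathcal L=\{f^*\le1\}$ is convex and contains $0$. By **A1**, $P(\mathcal L)$ is bounded, and by **A3** so is $\mathcal L$. Let $K$ bound $|\langle u,Pu'\rangle|$ for $u,u'\in\mathcal L$. We need two facts.

First, $P$ is weakly sequentially continuous on $\mathcal L$. Indeed, if $u_n\rightharpoonup u$ in $\mathcal L$, then $\{Pu_n\}$ is bounded, and by **A5** its only weak cluster point is $Pu$.

Second, given $u\in\mathcal L$ and a finite set $F\subset B$, there is a weakly null sequence $\{a_n\}$ in $F^\perp$ with $f^*(u+a_n)=1$. Indeed, $F^\perp$ is infinite dimensional and reflexive, so it contains a weakly null sequence of unit vectors $b_n$. Since $f^*$ is continuous and $\mathcal L$ is bounded, there are bounded $t_n\ge0$ with $f^*(u+t_nb_n)=1$.

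*Step 2: blocks of indices.* Choose $0=k_0<k_1<\cdots$ with $k_{n+1}\ge k_n+n+2$ and $\Gamma_{k_{n+1}}\le2^{-n-1}$. Fix $\bar u$ with $f^*(\bar u)=1$, and set $u^{k_n}=\bar u$ for every $n$. We fill in the other $u^j$ one block at a time, and always put $p^j=Pu^j$.

Consider one block. Write $m=k_n+1$, $k=k_{n+1}$ and $\tau_j=c_j+\dots+c_{k-1}$. Call $j\in[m,k-1]$ *idle* if $c_j/\tau_j<\delta_j$. All other indices, including the $k_n$, are *active*. In particular $k-1$ is active. By the definition of $\Gamma_k$,

$$\sum_{\substack{m\le j<k\\ j\text{ idle}}}\frac{c_j}{\tau_j}+\sum_{\substack{m\le j\le k\\ j\text{ active}}}\delta_j\le2^{-n-1}.\tag{5.1}$$

For $m\le j<k$, let $\omega_j$ be the sum of the $c_i$ over the active $i\in[j,k-1]$. By (5.1), the idle indices contribute at most $\tau_j/2$ to $\tau_j$. Hence $\tau_j/2\le\omega_j\le\tau_j$.

*Step 3: the iterates.* We shall choose vectors $a^{m-1},\dots,a^{k-2}$ and set

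$$u^m=a^{m-1},\qquad u^{j+1}=\frac{\omega_{j+1}}{\omega_j}u^j+a^j\quad(m\le j\le k-2).\tag{5.2}$$

For $m\le i<k$, introduce the auxiliary points

$$p^{i,m-1}=0,\qquad p^{i,j}=P\Big(\frac{\omega_i}{\omega_j}u^j\Big)\quad(m\le j\le i).$$

Then $p^{i,i}=p^i$, and

$$\nabla f(p^{i,j+1})-\nabla f(p^{i,j})=\frac{\omega_i}{\omega_{j+1}}a^j\qquad(m-1\le j<i).\tag{5.3}$$

Let $\eta=\underline c/\tau_m$. Successively for $j=m-1,\dots,k-2$, choose $a^j$ so that $f^*(u^{j+1})=1$ and:

- **(P1)** $a^j$ vanishes at $p^0,\dots,p^j$ and at $p^{i,j}$ for $j<i<k$;
- **(P2)** $|\langle b,p^{i,j+1}-p^{i,j}\rangle|\le\eta/k$ for $j<i<k$ and for each $b$ among $u^0,\dots,u^{m-1},a^{m-1},\dots,a^{j-1}$.

For idle $j$ we take $a^j=0$, so that $u^{j+1}=u^j$. For active $j$, the second fact in Step 1 provides a weakly null sequence of candidates satisfying $f^*(u^{j+1})=1$ and (P1). Along this sequence $p^{i,j+1}\rightharpoonup p^{i,j}$, by (5.3) and the first fact. So (P2) holds for a sufficiently late candidate.

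Once all blocks are built, the following relations hold for $m\le i<k$:

$$\begin{aligned}|\langle u^j,p^i\rangle|&\le\eta&&(j<m\text{ or }j\ge k),\\ \langle a^j,p^i\rangle&\ge-\eta&&(m-1\le j<i),\\ \langle u^j,p^i\rangle&=\frac{\omega_j}{\omega_i}\langle u^i,p^i\rangle&&(i\le j<k).\end{aligned}\tag{5.4}$$

For $j<m$, the first line follows by summing (P2), starting from $p^{i,m-1}=0$. For $j\ge k$, either $u^j=\bar u=u^0$, or $u^j$ is a combination of vectors $a^l$ with $l\ge k$, and these vanish at $p^i$.

For the second line, (5.3), the monotonicity of $\nabla f$ and (P1) give $\langle a^j,p^{i,j+1}\rangle\ge\langle a^j,p^{i,j}\rangle=0$. By (P2), passing from $p^{i,j+1}$ to $p^{i,i}$ loses at most $\eta$. The third line follows from (5.2) and (P1).

*Step 4: the function.* Put

$$v^j=\frac{u^j-u^{j+1}}{c_j},\qquad\varphi(x)=\max\Big\{0,\ \sup_{j\ge0}\langle v^j,x\rangle\Big\}.$$

The function $\varphi$ is closed, convex and nonnegative, $\varphi(0)=0$, and $v^j\in\partial\varphi(0)$ for every $j$.

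Let $m\le i<k$. We estimate $\langle v^j,p^i\rangle$ by (5.4).

- If $j<m$ or $j\ge k$, it is at most $2\eta/\underline c=2/\tau_m$. For $j=m-1$ this uses $u^m=a^{m-1}$.
- If $m\le j<i$, it is at most $K/\omega_j+1/\tau_m$, by (5.2) and $0\le\omega_j-\omega_{j+1}\le c_j$.
- If $i\le j\le k-2$, it is at most $K/\omega_i$.
- If $j=k-1$, it is at most $K/\omega_i+1/\tau_m$, because $\omega_{k-1}=c_{k-1}$.

Since $\omega_j$ and $\tau_j$ are nonincreasing in $j$, we conclude that

$$\varphi(p^i)\le\frac{2(K+1)}{\tau_i}.\tag{5.5}$$

*Step 5: the run.* For active $j$ take $x^j=0$, $\varepsilon_j=0$ and $\alpha_j=\delta_j$. Then $R_j=D_j=1$, so (3.1) holds.

For idle $j$ take $x^j=p^j$, $\varepsilon_j=\varphi(p^j)$ and $\alpha_j=c_j\varepsilon_j$. Then $v^j=0\in\partial_{\varepsilon_j}\varphi(x^j)$ and $R_j=\alpha_j$, so (3.1) holds again.

By (5.1) and (5.5), $\sum\alpha_j<\infty$. Finally,

$$\langle\bar u,p^{k_n}\rangle=f(P\bar u)+f^*(\bar u)\ge1,\qquad|\langle\bar u,p^{k_n+1}\rangle|\le\eta\le\frac1{n+1}.$$

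Hence $\{p^k\}$ does not converge weakly. ∎

**Corollary 5.2** *Let $B$ be infinite dimensional. Consider the operators $T=\partial\varphi$, where $\varphi$ is closed, proper and convex and attains its minimum.*

(i) *All runs with $v^k\in\partial_{\varepsilon_k}\varphi(x^k)$, for all such $\varphi$, converge weakly to a minimizer if and only if (1.3) holds.*

(ii) *Suppose that $\{c_k\}$ is bounded and $\{\sigma_k\}$ is nondecreasing. Then (1.3) is equivalent to*
$$\liminf_{k\to\infty}k(1-\sigma_k)>0.\tag{5.6}$$
*In this case (5.6) is also necessary and sufficient for all runs with $v^k\in(\partial\varphi)^{\varepsilon_k}(x^k)$ to converge weakly to a minimizer.*

**Proof.** Item (i) combines Theorems 4.3 and 5.1. For (ii), let $c_k\le\bar c$. Since $\delta_k$ is nonincreasing,

$$\Gamma_k\ge\min\{k\delta_k,\ \underline c/\bar c\},\qquad\Gamma_{Nm}\le\frac{\bar c}{\underline c\,(N-1)}+Nm\,\delta_m\quad(N\ge2,\ m\geq 1).$$

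The second bound comes from splitting the sum at $j=m$. The first bound shows that (5.6) implies (1.3). If (5.6) fails, the second gives $\liminf\Gamma_k\le\bar c/(\underline c(N-1))$ for every $N$, so (1.3) fails.

For the last assertion, (5.6) implies (4.3), so Theorem 4.4 gives sufficiency. Theorem 5.1 and the inclusion $\partial_\varepsilon\varphi\subseteq(\partial\varphi)^\varepsilon$ give necessity. ∎

For example, with $c_k=1$, the tolerance $\sigma_k=1-1/(k+1)$ is admissible for convex minimization. In infinite dimension the tolerance $\sigma_k=1-1/((k+2)\log(k+2))$ is not, although $\sum(1-\sigma_k)=\infty$.

## 6 Arbitrary maximal monotone operators in $\ell_p$

In this section $B=\ell_p$ with $1<p<\infty$ and $p\ne2$, $f=\frac1p\|\cdot\|_p^p$, and $\underline c\le c_k\le\bar c$. Let $q$ be the conjugate exponent and $\beta(t)=|t|^{q-1}\operatorname{sign}t$. Then $f^*=\frac1q\|\cdot\|_q^q$, and $P$ applies $\beta$ to each coordinate. We use the same notation in $L^p$ spaces.

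We construct a path on the unit sphere that slows down by an arbitrarily large factor and then speeds up again. The change of speed produces a first order defect in the inequalities (2.4). The asymmetry (6.1) in the next lemma cancels that defect. This is where $p\ne2$ is used.

**Lemma 6.1** *For $i\in\{0,+,-\}$ there are probability spaces $\Omega_i$, unit vectors $U_i(s)\in L^q(\Omega_i)$, $s\in\mathbb R$, and Schwartz functions $C_i$ such that*

$$\langle U_i(s),\beta(U_i(r))\rangle=C_i(s-r),\qquad C_i(0)=1,\qquad C_i'(0)=0 .$$

*The function $C_0$ is even and, for some $\nu>0$,*

$$C_\pm'(h)+C_\pm'(-h)=\pm\nu\,h\,C_0'(h).\tag{6.1}$$

*There are also $W(r)\in L^p(\Omega_0)$ with $\|W(r)\|_p\le1$ and $\langle U_0(s),W(r)\rangle=w(s-r)$, where $w$ is a Schwartz function with $w(0)=0$ and $w'=C_0$.*

**Proof.** Write $\mathbb M$ for the mean over $\psi\in[0,2\pi]$. Let $g_0(\psi)$ and $g(\psi)$ be the positive multiples of $\cos\psi$ and of $\cos\psi+\vartheta\sin3\psi$ with $\mathbb M|g_0|^q=\mathbb M|g|^q=1$. Then

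$$\mathbb M\big[g_0(\psi+h)\beta(g_0(\psi))\big]=\cos h .$$

The function $\Phi(h)=\mathbb M[g(\psi+h)\beta(g(\psi))]$ is a trigonometric polynomial with frequencies $1$ and $3$ only. It satisfies $\Phi(0)=1$ and $\Phi'(0)=\mathbb M[(|g|^q/q)']=0$. So its odd part is $a(\sin3h-3\sin h)$, where $a$ is a positive multiple of $\vartheta\,\mathbb M[\cos3\psi\;\beta(g(\psi))]$. Now

$$\mathbb M[\cos3\psi\;\beta(\cos\psi)]=4\,\mathbb M|\cos\psi|^{q+2}-3\,\mathbb M|\cos\psi|^q=\frac{q-2}{q+2}\,\mathbb M|\cos\psi|^q\ne0 .$$

By continuity we can fix a small $\vartheta$, of the appropriate sign, such that $a>0$.

Let $\chi$ be a smooth probability density supported in $[1,2]$. Define a smooth probability density supported in $[1,6]$ by

$$\rho(\xi)=\frac1{Z\xi}\int_{\xi/3}^{\xi}\zeta\chi(\zeta)\,d\zeta,$$

where $Z>0$ is the normalizing constant. On the set of pairs $(\xi,\psi)$, give $\Omega_0$ the measure $\rho(\xi)\,d\xi\,d\psi/2\pi$ and give $\Omega_\pm$ the measure $\chi(\xi)\,d\xi\,d\psi/2\pi$. Put

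$$U_0(s)=g_0(\psi+\xi s),\qquad U_\pm(s)=g(\psi\pm\xi s),\qquad W(r)=\xi^{-1}\beta\big(g_0(\psi+\xi r+\pi/2)\big).$$

The pairings are given by the Schwartz functions

$$C_0(h)=\int\rho(\xi)\cos\xi h\,d\xi,\qquad C_\pm(h)=\int\chi(\xi)\Phi(\pm\xi h)\,d\xi,\qquad w(h)=\int\rho(\xi)\frac{\sin\xi h}{\xi}\,d\xi .$$

Only (6.1) remains to be checked. Its left side equals $\pm6a\int\xi\chi(\xi)(\cos3\xi h-\cos\xi h)\,d\xi$. Integration by parts gives

$$hC_0'(h)=-\int(\xi\rho(\xi))'\cos\xi h\,d\xi=\frac1Z\int\xi\chi(\xi)(\cos3\xi h-\cos\xi h)\,d\xi .$$

Hence (6.1) holds with $\nu=6aZ$. ∎

**Lemma 6.2** *There are constants $K$ and $M_0\geq2$, depending only on $p,\underline c,\bar c$, with the following property. For each $M\ge M_0$ there is $N(M)$ such that, whenever $k-m\ge N(M)$, one can find*

- *finitely supported unit vectors $u^{m+1},\dots,u^{k-1}\in\ell_q$,*
- *finitely supported vectors $x^m,\dots,x^{k-1}\in\ell_p$,*
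- *positive numbers $b_m,\dots,b_{k-1}$,*

*for which, with $u^m=u^k=0$ and $v^j=(u^j-u^{j+1})/c_j$, the inequalities (2.4) hold for $m\le i,j<k$, and*

$$\sum_{j=m}^{k-1}c_jb_j+\sum_{j=m+1}^{k-2}D_f(x^j,Pu^j)\le\frac KM,\qquad\|x^m\|,\ \|x^{k-1}\|\le KM^2 .\tag{6.2}$$

**Proof.** We first work on the disjoint union of $\Omega_0,\Omega_+,\Omega_-$. The constants $K_1,K_2,\dots$, and those in the $O(\cdot)$ terms, depend only on the objects fixed in Lemma 6.1.

*Step 1: the path.* Let $\kappa=2/\nu$ and $M\ge M_0:=\max\{2,4\kappa\}$. For $L>2M$ and $s\in[M,L-M]$ put

$$d(s)=\frac{s(L-s)}L,\qquad\mu_+(s)=\frac\kappa s,\qquad\mu_-(s)=\frac\kappa{L-s},\qquad\mu_0(s)=1-\frac\kappa{d(s)} .$$

The function $d$ is concave, with $M/2\le d(s)\le\min\{s,L-s\}$, $|d'|\le1$ and $|d''|\le1/d$. Also $\mu_0\ge1/2$, and

$$\sum_i\mu_i=1,\qquad\mu_+-\mu_-=\kappa\frac{d'}d,\qquad\int_M^{L-M}d^{-2}\le\frac4M.\tag{6.3}$$

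Let $U(s)$ equal $\mu_i(s)^{1/q}U_i(s)$ on $\Omega_i$, and let $X(s)=\beta(U(s))$. These are unit vectors, and

$$C(s,r):=\langle U(s),X(r)\rangle=\sum_i\mu_i(s)^{1/q}\mu_i(r)^{1/p}C_i(s-r).$$

Write $\partial_1$ for the derivative in the first argument. We have $C(r,r)=1$ and $\partial_1C(r,r)=0$, and $\partial_1^2C$ is bounded. Hence

$$D_f(X(r),X(s))=1-C(s,r)\le K_1(s-r)^2.\tag{6.4}$$

*Step 2: the cancellation.* We claim that

$$Q(s,r):=\frac{\partial_1C(s,r)}{d(s)^2}+\frac{\partial_1C(r,s)}{d(r)^2}\quad\text{satisfies}\quad|Q(s,r)|\le K_2\big(d(s)^{-4}+d(r)^{-4}\big).\tag{6.5}$$

By symmetry assume $d(s)\le d(r)$. Write $h=s-r$, $d=d(s)$ and $d'=d'(s)$. It suffices to show that $d^2Q=O(d^{-2})$.

If $|h|>d/2$, this follows from the rapid decay of the $C_i$ and $C_i'$, because the weights $\mu_i^{1/q}$, $\mu_i^{1/p}$ and their derivatives are bounded.

Let $|h|\le d/2$. Then $r/s$ and $(L-r)/(L-s)$ lie in $[1/2,3/2]$. Therefore

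$$\mu_i(s)^{1/q}\mu_i(r)^{1/p}=\mu_i(s)+O(|h|d^{-2}),$$

and both first partial derivatives of this product are $O(d^{-2})$. The same holds with $p$ and $q$ interchanged. By concavity $d(\cdot)\ge d$ between $s$ and $r$, so Taylor's formula gives

$$\frac{d(s)^2}{d(r)^2}=1+2h\frac{d'}{d}+O(h^2d^{-2}).$$

Powers of $h$ are absorbed by the decay of the $C_i$ and $C_i'$. Using also $\mu_\pm(s)=O(1/d)$, we obtain

$$\begin{aligned}d^2Q(s,r)&=\sum_i\mu_i(s)\big(C_i'(h)+C_i'(-h)\big)+2h\frac{d'}dC_0'(-h)+O(d^{-2})\\&=(\kappa\nu-2)\frac{d'}d\,hC_0'(h)+O(d^{-2}).\end{aligned}$$

The second equality uses (6.1), (6.3) and the oddness of $C_0'$. Since $\kappa\nu=2$, (6.5) follows.

*Step 3: the inner iterations.* The integral $\int_M^{L-M}d^2$ is continuous in $L$, vanishes for $L=2M$, tends to infinity with $L$, and is at most $L^3$. So, for $k-m\geq3$, we can choose $L$ such that it equals $c_{m+1}+\dots+c_{k-2}$. Moreover $L^3\ge\underline c\,(k-m-2)$.

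Split $[M,L-M]$ into consecutive intervals $I_j=[s_j,s_{j+1}]$, $m+1\le j\le k-2$, with $\int_{I_j}d^2=c_j$. Call these indices $j$ *inner*. Put $u^j=U(s_j)$ for $m<j<k$. For inner $j$ put

$$x^j=\frac1{c_j}\int_{I_j}X(s)\,d(s)^2\,ds,\qquad b_j=\frac{K_2}{c_j}\int_{I_j}d^{-2}.$$

For inner $i$ and $j$, (6.5) gives

$$\langle v^i,x^j\rangle+\langle v^j,x^i\rangle=-\frac1{c_ic_j}\int_{I_i}\int_{I_j}Q(s,r)\,d(s)^2d(r)^2\,dr\,ds\le b_i+b_j .$$

By convexity of $D_f$ in its first argument, (6.4), and the Cauchy–Schwarz inequality,

$$D_f(x^j,Pu^j)\le K_1|I_j|^2\le K_1\bar c\int_{I_j}d^{-2}.$$

By (6.3), the inner indices contribute at most $4(K_2+K_1\bar c)/M$ to the sums in (6.2).

*Step 4: the first and last iterations.* Let $d_*=d(M)=d(L-M)\le M$, which is the minimum of $d$. Extend $W(r)$ by zero outside $\Omega_0$, and put

$$x^m=-\frac{d_*^2}{c_m}W(M),\qquad x^{k-1}=\frac{d_*^2}{c_{k-1}}W(L-M).$$

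Their norms are at most $M^2/\underline c$. Recall that $v^m=-U(M)/c_m$ and $v^{k-1}=U(L-M)/c_{k-1}$.

Let $r\in\{M,L-M\}$. We have $\langle U(s),W(r)\rangle=\mu_0(s)^{1/q}w(s-r)$. Both its derivative in $s$ and $C(r,s)$ equal $C_0(s-r)+O(1/M)$. Also $0\le1-d_*^2/d(s)^2\le4|s-r|/M$, and $hC_0(h)$ is bounded. Therefore

$$\Big|C(r,s)-\frac{d_*^2}{d(s)^2}\,\frac{\partial}{\partial s}\langle U(s),W(r)\rangle\Big|\le\frac{K_3}M.\tag{6.6}$$

Set $b_i=K_3/(Mc_i)$ for $i\in\{m,k-1\}$. Averaging (6.6) over $I_j$ with the weight $d(s)^2/c_j$ shows that

$$|\langle v^i,x^j\rangle+\langle v^j,x^i\rangle|\le b_i\qquad(i\in\{m,k-1\},\ j\text{ inner}).$$

Next, $\langle v^m,x^m\rangle=\langle v^{k-1},x^{k-1}\rangle=0$ because $w(0)=0$. Finally, since $w$ is odd,

$$|\langle v^m,x^{k-1}\rangle+\langle v^{k-1},x^m\rangle|\le\frac{2M^2}{\underline c^2}\,|w(L-2M)| .$$

This is at most $2K_3/(M\bar c)\le b_m+b_{k-1}$ once $L$ is large in terms of $M$. We choose $N(M)$ to ensure this. All cases of (2.4) now hold, and so does (6.2).

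*Step 5: passage to $\ell_p$.* Approximate the finitely many $u^j$ and $x^j$ by simple functions over a common finite partition $\{E_l\}$ into sets of positive measure. Keep $\|u^j\|_q=1$ for $m<j<k$, and recompute the $v^j$. All quantities in (2.4) and (6.2) are norm continuous, by (2.3), and all $b_j$ are positive. So the inequalities persist for a close enough approximation, after doubling the $b_j$ and increasing $K$.

Now send a simple function $u$, with values $u_l$ on $E_l$, to the sequence $(|E_l|^{1/q}u_l)_l$, and a simple function $x$ to $(|E_l|^{1/p}x_l)_l$. Here $|E_l|$ is the measure of $E_l$. These maps preserve norms and pairings, and hence all the inequalities. ∎

**Theorem 6.3** *Let $B=\ell_p$, $1<p<\infty$, $p\ne2$, $f=\frac1p\|\cdot\|_p^p$, and $\underline c\le c_k\le\bar c$. The following are equivalent:*

(i) *for every maximal monotone $T$ with a zero and every run of Algorithm 1, $\{p^k\}$ converges weakly to a zero of $T$;*

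(ii) $\liminf(\delta_{k-1}+\delta_k)>0$.

*In particular, (i) fails whenever $\sigma_k\to1$, however slowly.*

**Proof.** Theorem 4.2 shows that (ii) implies (i). Suppose that (ii) fails. Let $M_n=2^nM_0$, and choose $0=k_0<k_1<\cdots$ with

$$k_{n+1}-k_n\ge N(M_n)\quad(n\geq0),\qquad\delta_{k_n-1}+\delta_{k_n}\le2^{-n}M_n^{-2p}\quad(n\ge1).\tag{6.7}$$

Apply Lemma 6.2 with $M=M_n$, $m=k_n$ and $k=k_{n+1}$. Place the resulting vectors, for different $n$, on disjoint finite sets of coordinates, none of which contains the first coordinate.

Let $e$ be the first unit vector. Replace the values $u^{k_n}=0$ by $u^{k_n}=e$, and set $v^j=(u^j-u^{j+1})/c_j$ and $p^j=Pu^j$ for all $j$. The vector $e$ annihilates every $x^j$, and pairings between different blocks vanish. So (2.4) holds for all $i,j\ge0$. Lemma 2.2 gives a maximal monotone $T$ with

$$0\in T(0),\qquad v^j\in T^{\varepsilon_j}(x^j),\qquad\varepsilon_j=b_j-\langle v^j,x^j\rangle .$$

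All the $u^j$ are unit vectors, so (3.2) becomes $R_j-D_j=c_jb_j$. Thus (3.1) holds with

$$\alpha_j=c_jb_j+\delta_jD_j .$$

For the two indices $j=k_n$ and $j=k_{n+1}-1$, (2.3) and (6.2) give $D_j\le K'M_n^{2p}$, with $K'$ independent of $n$. By (6.2) and (6.7),

$$\sum_{k_n\le j<k_{n+1}}\alpha_j\le\frac K{M_n}+2K'2^{-n}\qquad(n\ge1).$$

Hence $\sum\alpha_j<\infty$, and we have a run of Algorithm 1. The first coordinate of $p^j$ is $1$ when $j$ is one of the $k_n$, and $0$ otherwise. So $\{p^j\}$ does not converge weakly, and (i) fails. ∎
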